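# Iteration Complexity of Complete Dictionary Learning via $\ell_p$-norm Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized power method (GPM) for $\ell_p$-norm maximization learns all $n$ atoms of an orthogonal dictionary at once, but its global running time has been analyzed only for a single atom. We bound the number of iterations over the orthogonal group from both sides, in the noisy Bernoulli-Gaussian model with the same sample used at every step. For $p=3$ and $p=4$, GPM with an inverse-polynomially small perturbation reaches the dictionary from every initial point in $\mathcal O(n^5\log^4 n)$ iterations and then converges linearly. For large $p$ this fails, because spurious attractors exist. From a random start and for every $p\ge3$, we find the exact initial growth law of the largest correlation with an atom. In the noiseless case it shows that the first stage lasts at least $(1-o(1))\,\theta n/(2(p-2)(1-\theta)\log n)$ iterations, where $\theta$ is the sparsity level. The two bounds do not match.

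## 1 INTRODUCTION

*Complete dictionary learning* seeks a square matrix $D_0$ and a sparse matrix $X$ with $Y\approx D_0X$. Whitening reduces the problem to orthogonal $D_0$ [16]. The first efficient methods that tolerate a constant fraction of nonzero coefficients find one column of $D_0$, or atom, at a time [2, 6, 16].

Zhai et al. [17] proposed to find all atoms together by maximizing $\|AY\|_4^4$ over orthogonal $A$. Shen, Xue, Zhang, Letaief and Lau [15] extended this to every integer $p>2$. They proved that the global maximizers are close to the dictionary, and they computed them with GPM [11]. For one atom and infinitely many samples they proved convergence in two stages, the second of which is linear. Over the orthogonal group they observed the same behavior numerically, with a very short first stage.

The population landscape for $p=4$ is now known to have no spurious local maxima [10, 13]. This does not bound the running time, since the curvature at a saddle could be very small. Three questions remain.

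- Does GPM find the whole dictionary in polynomially many iterations?
- Does the answer depend on $p$?
- Is the first stage still short in high dimension?

### 1.1 Contributions

- For $p\in\{3,4\}$, every sparsity level $\theta\in(0,1)$ and every noise level, slightly perturbed GPM converges from every start in polynomial time (Theorem 2.1). The second stage has the rate observed in [15]. To our knowledge this is the first global iteration bound for this method over the orthogonal group.
- For every $\theta$ and all large $p$, the same statement is false (Proposition 2.1).
- From a Haar-random start, and for every $p\ge3$, the largest correlation with an atom follows an explicit blow-up curve (Theorem 3.1). Hence the first stage takes $\Omega(n/\log n)$ iterations.

These results fall short of determining the iteration complexity. The upper bound uses a perturbation, and we do not believe its exponent is sharp.

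### 1.2 Notations and Terminologies

**Constants.** The parameters $p,\theta,\eta$ are fixed, $q=p/2$, and $n$ is large. Constants $c,C>0$ may depend on fixed parameters and may change from line to line.

**Norms.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry.

**Orthogonal group.** A matrix $V$ is tangent to $\mathbb O(n)$ at $A$ if $VA^*$ is skew-symmetric. $\mathrm{Polar}(Z)$ is any maximizer of $\langle Z,\cdot\rangle$ over $\mathbb O(n)$, so $Z\,\mathrm{Polar}(Z)^*$ is symmetric positive semidefinite.

**Error.** We set $d(A)=\min_\Pi\|AD_0-\Pi\|_F$, where $\Pi$ ranges over signed permutation matrices.

## 2 GLOBAL CONVERGENCE OVER THE ORTHOGONAL GROUP

### 2.1 Problem Formulation

The $r$ columns of $Y$ are independent copies of $D_0x+\eta w$. Here $D_0\in\mathbb O(n)$, $\eta\ge0$, and $w$ is standard Gaussian. The entries of $x$ are independent products of a $\mathrm{Ber}(\theta)$ variable and a standard Gaussian. With $\gamma_p=\mathbb E|\mathcal N(0,1)|^p$, put
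$$F(A)=\frac{\|AY\|_p^p}{p\gamma_p r},\qquad f=\mathbb EF .$$
We study the iteration
$$A_{t+1}=\mathrm{Polar}(Z_t),\qquad Z_t=\nabla F(A_t)+\sigma G_t, \tag{1}$$
where the $G_t$ are independent standard Gaussian matrices. For $\sigma=0$ this is Algorithm 2 of [15], and for $p=4$ it is the MSP algorithm of [17]. Throughout we assume, for a large constant $C_0$,
$$r\ge C_0\,(n^5+n^{3+p/2})\log n. \tag{2}$$

### 2.2 Polynomial-time convergence

Define
$$\alpha=\frac{(\theta+\eta^2)\left(\theta(1+\eta^2)^{q-1}+(1-\theta)\eta^{p-2}\right)}{\theta(1+\eta^2)^{q}+(1-\theta)\eta^{p}}<1 .$$
Without noise, $\alpha=\theta$.

**Theorem 2.1.** *Let $p\in\{3,4\}$, fix $K\ge5$, and let $n^{-K}\le\sigma\le n^{-5}$. There are constants $C,\rho>0$ with $\alpha+C\rho<1$ such that the following holds with probability at least $1-e^{-n}$ over the data. For every $A_0\in\mathbb O(n)$, with probability at least $1-1/n$ over the perturbations, there is*
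$$T\le Cn^5\log^4n$$
*such that $d(A_T)\le\rho$ and, for $T\le t\le e^n$,*
$$d(A_{t+1})\le\big(\alpha+C\,d(A_t)\big)\,d(A_t)+Cn\Big(\sqrt{\tfrac{\log r}{r}}+\sigma\Big).$$

*Remark.* The error $d$ is not normalized by $n$, so every atom is recovered. The initial point may depend on the data and may be a saddle. The proof is in Section B.

Two lemmas carry the proof. Put $\Gamma=\nabla f(A)-A\nabla f(A)^*A$, which is twice the Riemannian gradient. Let $\Lambda$ be the symmetric part of $\nabla f(A)A^*$. The Riemannian Hessian is
$$Q_A(V)=\nabla^2f(A)[V,V]-\langle V,\Lambda V\rangle .$$

**Lemma 2.1** (Curvature). *Let $p\in\{3,4\}$ and $\rho\in(0,1)$. There are $c_1,c>0$ such that, whenever $d(A)>\rho$ and $\|\Gamma\|_F\le c_1n^{-3/2}$, some tangent $V\ne0$ satisfies $Q_A(V)\ge (c/n)\|V\|_F^2$.*

**Lemma 2.2** (Escape). *In the setting of Theorem 2.1, assume the event of Lemma A.1. Let $L=\lceil C_1n\log n\rceil$ and $R=c_2/L$, with $C_1$ large and $c_2$ small. Suppose $A_t$ satisfies the hypotheses of Lemma 2.1. Given the past, the probability that*
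$$\|A_s-A_t\|_F\le R\quad\text{and}\quad\|G_s\|_F\le2n\qquad\text{for all }t\le s\le t+L$$
*is at most $n^{-10}$.*

*Remark.* The matrix $Z_t$ may be singular, and the polar factor is discontinuous there. Standard saddle-escape theorems therefore do not apply to (1). We linearize the iteration backward in time, where it is regular.

### 2.3 Large exponents

**Proposition 2.1.** *Let $\eta=0$ and $\theta\in(0,1)$. There is $p_0(\theta)$ such that, for $p\ge p_0$ and $n\ge7$, the function $f$ has a strict local maximizer $A^\sharp$ on $\mathbb O(n)$ with $d(A^\sharp)\ge1$. If $A_0=A^\sharp$ and $\sigma\le n^{-5}$, then with probability tending to one, (1) stays within $o(1)$ of $A^\sharp$ for $e^n$ iterations.*

*Remark.* Thus the global maximizers are correct for all $p>2$ [15], but the algorithm is not globally convergent for all $p>2$. The proof is in Section C.

## 3 THE FIRST STAGE

Define
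$$\beta=\frac{(p-2)\,\theta(1-\theta)}{(\theta+\eta^2)^2},\qquad T_*=\frac{n}{2\beta\log n}.$$

**Theorem 3.1.** *Let $p\ge3$ be an integer, let $0\le\sigma\le n^{-5}$, and let $A_0$ be Haar distributed on $\mathbb O(n)$. For every fixed $s\in(0,1)$,*
$$\max_{t\le sT_*}\left|\sqrt{\frac n{\log n}}\;\|A_tD_0\|_\infty-\frac2{\sqrt{1-t/T_*}}\right|\longrightarrow0\quad\text{in probability}.$$

*Remark.* The theorem covers the unperturbed algorithm. For $(1-o(1))T_*$ iterations, every row of $A_t$ remains nearly orthogonal to every atom. The proof is in Section D.

For $p=4$, $\theta=0.1$, $\eta=0$ and $n=400$, one has $T_*\approx2$, which is consistent with the short first stage seen in [15]. The growth of $T_*$ with $n$ becomes visible only in larger dimensions. Since $T_*$ is proportional to $1/(p-2)$, the statistically preferred exponent $p=3$ has the slowest initial growth.

## 4 RELATED WORKS

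**Landscapes on the orthogonal group.** Critical points of entrywise norms were studied by Banica and Nechita [3] and, for dictionary learning, in [17]. The closest results to Lemma 2.1 are those of D. Jin [10] and Liu et al. [13] on the $\ell_4$ norm. At $p=4$ our lemma is a quantitative form of their statement. We claim no novelty for that statement, or for testing the Hessian with a rank-two rotation at an extremal entry. At $p=3$ the population objective is not an entrywise norm, and inequality (7) below is needed.

**Saddle points.** Gradient descent can need exponential time even when all saddles are strict [5]. The comparison of two runs in Lemma 2.2 is due to C. Jin et al. [9]. The singular case uses the classical logarithmic convexity argument for self-adjoint evolutions.

**One atom at a time.** Polynomial bounds on the sphere appear in [2, 6, 16], and we do not improve their sample complexity. Long initial search phases are known for single-vector problems [4]. FastICA [7] subtracts the Gaussian part of the gradient, which is what makes the early GPM steps short, so Theorem 3.1 does not apply to it.

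## 5 CONCLUSIONS

For $p\in\{3,4\}$, perturbed GPM from a random start needs between $\Omega(n/\log n)$ and $\mathcal O(n^5\log^4n)$ iterations to learn the whole dictionary. For large $p$ it can be trapped. The largest entry of a typical row of a Haar matrix is smaller than the overall maximum by a factor $\sqrt2$. This suggests that unperturbed GPM finishes at time $(2+o(1))T_*$. That is a conjecture, and we have not proved it.

## References

[1] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[2] Y. Bai, Q. Jiang, and J. Sun. Subgradient descent learns orthogonal dictionaries. *ICLR*, 2019.

[3] T. Banica and I. Nechita. Almost Hadamard matrices: the case of arbitrary exponents. *Discrete Appl. Math.*, 2013.

[4] G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

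[5] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[6] D. Gilboa, S. Buchanan, and J. Wright. Efficient dictionary learning with gradient descent. *ICML*, 2019.

[7] A. Hyvärinen and E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 1997.

[8] T. Jiang. Maxima of entries of Haar distributed matrices. *Probab. Theory Related Fields*, 2005.

[9] C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[10] D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.

[11] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 2010.

[12] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.*, 1995.

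[13] F. Liu et al. Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* blog, 2024, modified 2026.

[14] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[15] Y. Shen, Y. Xue, J. Zhang, K. B. Letaief, and V. Lau. Complete dictionary learning via $\ell_p$-norm maximization. *UAI*, 2020.

[16] J. Sun, Q. Qu, and J. Wright. Complete dictionary recovery over the sphere I, II. *IEEE Trans. Inf. Theory*, 2017.

[17] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 2020.

# Supplementary Materials

## A Preliminaries

Replacing $A$ by $AD_0$, we assume $D_0=I$. Then $f(A)=\sum_i\varphi(a_i)$ and $F(A)=\sum_i\varphi_r(a_i)$, where the $a_i$ are the rows of $A$ and
$$\varphi(a)=\tfrac1p\,\mathbb E\Big(\sum_j(\eta^2+b_j)a_j^2\Big)^{q},\qquad b_j\sim\mathrm{Ber}(\theta)\text{ independent}.$$
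For a unit vector $a$, put $P_j=a_j^2$, $S=\eta^2+\sum_jb_jP_j$ and $S_j=S-b_jP_j$. Define
$$g=(\theta+\eta^2)\,\mathbb ES^{q-1},\qquad \delta_j=\mathrm{Cov}(b_j,S^{q-1})=\theta(1-\theta)\,\mathbb E\big[(S_j+P_j)^{q-1}-S_j^{q-1}\big].$$
Differentiation gives $\partial_j\varphi(a)=(g+\delta_j)a_j$ and, for $v\perp a$,
$$\nabla^2\varphi(a)[v,v]=\sum_j(g+\delta_j)v_j^2+(p-2)\,\mathbb E\Big[S^{q-2}\Big(\sum_jb_ja_jv_j\Big)^2\Big]. \tag{3}$$
The last integrand is read as $0$ when $S=0$. For general $v$ the same formula holds with $\eta^2+b_j$ in the last sum. Thus $cI\preceq\nabla^2\varphi\preceq CI$ on the sphere. Since $p\ge3$, the Hessian is Lipschitz on the unit ball.

Conditioning on all Bernoulli variables except $b_j,b_l$ shows that $P_j\ge P_l$ implies $\delta_j\ge\delta_l$. For $p\in\{3,4\}$ we also have
$$cP_j\le\delta_j\le\sqrt{P_j}. \tag{4}$$

For $A\in\mathbb O(n)$, write $g_i,\delta_{ij},P_{ij}$ for these quantities in row $i$, and put $N_{ij}=\delta_{ij}A_{ij}$. Then $\nabla f(A)=\mathrm{diag}(g_i)A+N$ and $\Gamma=N-AN^*A$. The $g_i$ cancel in the Hessian:
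$$Q_A(V)=\sum_{k,l}\delta_{kl}V_{kl}^2-\mathrm{tr}(NA^*VV^*)+\sum_k\mathcal C_k, \tag{5}$$
where $\mathcal C_k\ge0$ is the last term of (3) for row $k$. For $p\in\{3,4\}$, (4) gives $|N_{ij}|\le P_{ij}$. Hence $\|N\|\le1$ and $\|\nabla f(A)\|\le C$.

**Lemma A.1** (Concentration). *With probability at least $1-e^{-n}$,*
$$\sup_{\|a\|=1}\|\nabla^2\varphi_r(a)-\nabla^2\varphi(a)\|\le\varepsilon_r:=C\sqrt{\frac{n\log r}r}+C\,\frac{n(n+\log r)^{q}\log r}{r}.$$

*Proof.* With probability at least $1-e^{-2n}$, every sample satisfies $\|y\|^2\le C(n+\log r)$. Truncating there changes the relevant expectations by at most $1/r$. For unit $a,v$, the truncated variable $|\langle a,y\rangle|^{p-2}\langle v,y\rangle^2$ has bounded variance. Its size and its Lipschitz constant in $(a,v)$ are at most $C(n+\log r)^q$. Apply Bernstein's inequality on a $1/r$-net of pairs $(a,v)$, which has $e^{Cn\log r}$ points. ∎

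We work on this event from now on. By homogeneity, $\nabla\varphi(a)=\nabla^2\varphi(a)a/(p-1)$, and likewise for $\varphi_r$. So on $\mathbb O(n)$,
$$\|\nabla F-\nabla f\|_F\le\sqrt n\,\varepsilon_r\le c_0n^{-3/2},$$
where $c_0$ is as small as we wish if $C_0$ in (2) is large. Also, $\|G_t\|_F\le2n$ for all $t\le e^n$, except with probability $e^{-cn^2}$.

## B Polynomial-Time Convergence

### B.1 Proof of Lemma 2.1

**Choice of an entry.** Let $\tau=\rho^2/(2n)$. Call an entry *locked* if $P_{kl}\ge1-\tau$, and call its row and column locked too. Locked entries lie in distinct rows and columns. If every row were locked, then $d(A)^2\le2n\tau=\rho^2$. So unlocked rows exist.

The largest entry of an unlocked row has square at least $1/n>\tau$, so it lies in an unlocked column. Choose $(i,j)$ to maximize $\delta_{ij}$ over unlocked rows and unlocked columns. Write $\delta=\delta_{ij}$, $P=P_{ij}$ and $\bar\delta=\sum_lP_{il}\delta_{il}$. By (4) and monotonicity within a row,
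$$\delta\ge c/n,\qquad\delta\ge\bar\delta,\qquad1-P>\tau .$$

**The test direction.** Let $V=e_ie_j^*-Ae_je_i^*A$. It is tangent and $\|V\|_F^2=2(1-P)$. Direct expansion gives
$$\sum_{k,l}\delta_{kl}V_{kl}^2=\delta(1-2P)+\sum_{k,l}\delta_{kl}P_{kj}P_{il},$$
$$\mathrm{tr}(NA^*VV^*)=\bar\delta+\sum_kP_{kj}\delta_{kj}-2P\delta+A_{ij}\Gamma_{ij}.$$
Moreover $2\Gamma_{ij}=\langle\Gamma,V\rangle$. Keep only the terms with $k=i$ or $l=j$ in the double sum. Then (5) yields
$$Q_A(V)\ge(1-P)(\delta-\bar\delta)+\mathcal C_i-(1-P)\sum_{k\ne i}P_{kj}\delta_{kj}-\sqrt{1-P}\,\|\Gamma\|_F. \tag{6}$$

**The convex term.** Write $\sum_{l\ne j}b_lP_{il}=(1-P)u$, and put $y=\eta^2+(1-P)u$ and $x=y+P$. Then $\sum_lb_lA_{il}V_{il}=A_{ij}(1-P)(b_j-u)$. Averaging over $b_j$,
$$\mathcal C_i=(p-2)P(1-P)^2\,\mathbb E\big[\theta x^{q-2}(1-u)^2+(1-\theta)y^{q-2}u^2\big].$$
By Cauchy–Schwarz, the bracket is at least
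$$\frac{\theta(1-\theta)}{(1-\theta)x^{2-q}+\theta y^{2-q}}.$$
This also holds when $y=0$, since then $u=0$. Let $1+\kappa=1/\max(\theta,1-\theta)\in(1,2]$. For $p=3$,
$$\frac P{(1-\theta)\sqrt x+\theta\sqrt y}\ge\frac{(1+\kappa)P}{\sqrt x+\sqrt y}=(1+\kappa)(\sqrt x-\sqrt y).$$
For $p=4$, we have $2P\ge(1+\kappa)(x-y)$. In both cases,
$$\mathcal C_i\ge(1+\kappa)(1-P)^2\delta. \tag{7}$$

**The column term.** Unlocked rows $k$ have $\delta_{kj}\le\delta$, and locked rows have $\delta_{kj}\le\sqrt\tau$. If $\delta\ge\sqrt\tau$, the sum in (6) is therefore at most $(1-P)\delta$.

Suppose instead that $\delta<\sqrt\tau$. Then $P<1/2$ by (4), and $\|Ne_j\|\le\sqrt\tau$. From $A^*\Gamma=A^*N-N^*A$ we get $\|N^*Ae_j\|\le2\sqrt\tau$.

Restrict the vector $N^*Ae_j$ to the locked columns. The locked entries of $N$ have size at least $c$. The other entries of $N$ in those columns have squared Frobenius norm at most $n\tau^2\le\tau$. Hence $\sum_{k\text{ locked}}P_{kj}\le C\tau$, and the sum in (6) is at most $(1-P)\delta+C\tau^{3/2}$.

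**Conclusion.** If $P<1/2$, then (6) and (7) give
$$Q_A(V)\ge\kappa\delta/4-Cn^{-3/2}\ge c/n .$$
If $P\ge1/2$, then $\delta\ge c$ and
$$Q_A(V)\ge c(1-P)^2-c_1n^{-3/2}\sqrt{1-P}.$$
Since $1-P>\tau$, this is at least $c\tau(1-P)$ for small $c_1$. ∎

### B.2 Proof of Lemma 2.2

Write $A=A_t$. On the tangent space at $A$, let $\mathcal K$ and $\mathcal H$ be the symmetric operators with quadratic forms $\nabla^2f(A)[V,V]$ and $\langle V,\Lambda V\rangle$. We have $cI\preceq\mathcal K\preceq CI$ and $\|\mathcal H\|\le C$.

The operator $\mathcal T=\mathcal K^{-1}\mathcal H$ is self-adjoint for the inner product $(U,V)=\langle U,\mathcal KV\rangle$, whose norm we denote by $|\cdot|$. Let $\nu$ be its least eigenvalue and $V$ a corresponding unit eigenvector. By Lemma 2.1, $\nu\le1-c/n$.

Condition on all perturbations except the component of $G_t$ along $\mathcal KV$. Suppose two values of this component both produce the event in the lemma. Denote the two runs by $A_s$ and $A_s'$, so that $Z_t-Z_t'=\xi\,\mathcal KV$ with $\xi\ne0$. We show that $|\xi|$ is tiny.

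**Backward linearization.** Put $\Delta_0=\xi V$. For $k\ge1$, let $\Delta_k$ be the orthogonal projection of $A_{t+k}-A'_{t+k}$ onto the tangent space at $A$. Both points lie on $\mathbb O(n)$ within $R$ of $A$, so this projection has relative error $\mathcal O(R)$.

The matrices $Z_sA_{s+1}^*$ and $Z'_sA_{s+1}'^*$ are symmetric. Subtracting,
$$\mathrm{skew}\big((Z_s-Z_s')A_{s+1}^*\big)+\mathrm{skew}\big(Z_s'(A_{s+1}-A_{s+1}')^*\big)=0 .$$
Since $R\gg n^{-3/2}$, we have $\|Z_s'-\Lambda A\|\le CR$. For $s>t$, Lemma A.1 and the Lipschitz property of the Hessian give
$$Z_s-Z_s'=\nabla^2f(A)(A_s-A_s')+\mathcal O(R)\|A_s-A_s'\|_F .$$
Using $A\Delta^*=-\Delta A^*$ for tangent $\Delta$, we obtain
$$\mathcal K\Delta_k=\mathcal H\Delta_{k+1}+\mathcal O(R)(|\Delta_k|+|\Delta_{k+1}|).$$
In particular $|\Delta_k|\le C|\Delta_{k+1}|$, and so
$$\Delta_k=(\mathcal T+\mathcal E_k)\Delta_{k+1},\qquad\|\mathcal E_k\|\le CR,\qquad0\le k<L. \tag{8}$$
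Finally, $Z_t'A_{t+1}'^*\succeq0$ gives $\Lambda\succeq-CRI$, hence $\nu\ge-CR$.

**Case $\nu\ge1/2$.** The operator $\nu\mathcal T^{-1}$ has norm one and fixes $\Delta_0$. By (8), for small $c_2$,
$$|\nu^L\Delta_L-\Delta_0|\le\big((1+CR)^L-1\big)|\Delta_0|\le|\Delta_0|/2 .$$
Thus $|\Delta_0|\le2\nu^L|\Delta_L|$.

**Case $\nu<1/2$.** Let $\omega_k=|\Delta_k|/|\Delta_{k+1}|$. Pairing (8) at $k=0$ with $\Delta_0$ gives $\omega_0\le1/2+CR$. For $k\ge1$, use (8) twice together with self-adjointness:
$$|\Delta_k|^2\le(\mathcal T\Delta_k,\Delta_{k+1})+CR|\Delta_k||\Delta_{k+1}|\le\big(|\Delta_{k-1}|+2CR|\Delta_k|\big)|\Delta_{k+1}| .$$
So $\omega_k\le\omega_{k-1}+2CR$. For small $c_2$, all $\omega_k$ are at most $3/4$. Thus $|\Delta_0|\le(3/4)^L|\Delta_L|$.

In both cases $|\xi|\le C(1-c/n)^L$. The event therefore confines a $\mathcal N(0,\sigma^2)$ variable to an interval of length $C(1-c/n)^L$. Since $\sigma\ge n^{-K}$, this has probability at most $n^{-10}$ for large $C_1$. ∎

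### B.3 Proof of Theorem 2.1

**Second stage.** By symmetry, suppose the signed permutation nearest to $A$ is $I$, and let $d=d(A)$. We have $\nabla f(I)=hI$ with $h=\theta(1+\eta^2)^q+(1-\theta)\eta^p$. For $v\perp e_i$ we have $\nabla^2\varphi(e_i)v=\alpha hv$. The diagonal of $A-I$ has Frobenius norm $\mathcal O(d^2)$. Hence, in Frobenius norm,
$$h^{-1}Z=I+\alpha(A-I)+\mathcal O\big(d^2+\sqrt n\,\varepsilon_r+\sigma n\big).$$
Under (2) with $p\le4$, we have $\varepsilon_r\le C\sqrt{n\log r/r}$. Lemma E.1 now gives the stated recursion for $d\le\rho$, where $\rho$ is a small constant. For large $n$, the recursion keeps the iterates in this ball. Fix $\rho$, then $c_1$ from Lemma 2.1, and then $C_0$ so that $c_0\le c_1/10$.

**Ascent.** By Lemma A.1 and homogeneity, $\nabla^2\varphi_r(a)\succeq c\|a\|^{p-2}I$. Integrate this along the segments joining corresponding rows of $A_t$ and $A_{t+1}$. Since $\langle Z_t,A_{t+1}-A_t\rangle\ge0$, we get
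$$F(A_{t+1})-F(A_t)\ge c\|A_{t+1}-A_t\|_F^2-C\sigma^2n^2. \tag{9}$$

**First stage.** Split time into windows of length $L$. Consider a window starting at $A_t$ with $d(A_t)>\rho$.

- Suppose $\|\Gamma\|_F>c_1n^{-3/2}$. The identity $\mathrm{skew}(Z_tA_t^*)=\mathrm{skew}(Z_t(A_t-A_{t+1})^*)$ and the bound $\|Z_t\|\le C$ give $\|A_{t+1}-A_t\|_F^2\ge cn^{-3}$.
- Otherwise, Lemma 2.2 shows that the iterates move by more than $R$ within the window, except with probability $n^{-10}$. The squared step lengths then sum to at least $R^2/L$.

In either case, (9) shows that $F$ increases by at least $c(n\log n)^{-3}$ over the window. Since $0\le F\le Cn$, at most $Cn^4\log^3n$ windows pass before $d\le\rho$. A union bound over these windows completes the proof. ∎

## C Proof of Proposition 2.1

Let $W$ be the $7\times7$ circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$, indexed by $\mathbb Z_7$. It is orthogonal. The supports of any two rows, and of any two columns, meet in exactly two places. Put $A^\sharp=W\oplus I_{n-7}$, so that $d(A^\sharp)\ge1$.

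**Rigidity.** We claim that no nonzero tangent vector at $W$ is supported on the support of $W$. Write such a vector as $V_{ij}=W_{ij}x_{ij}$. If rows $i,k$ share columns $j,l$, the two tangency equations give
$$x_{ij}+x_{kj}=x_{il}+x_{kl},\qquad x_{ij}+x_{il}=x_{kj}+x_{kl}.$$
Thus $x_{ij}=x_{kl}$ and $x_{il}=x_{kj}$.

For $m\in\{1,2,4\}$, rows $i$ and $i+m$ share columns $i+m$ and $i+2m$. The first equality shows that $x_{i,i+m}$ does not depend on $i$. The second gives $x_{i,i+2m}=x_{i+m,i+m}$. So $x$ is constant. Each row of $V$ is orthogonal to the same row of $W$, hence $x=0$.

For a tangent $V$ at $A^\sharp$, the upper left block is tangent at $W$, and the remaining diagonal entries vanish. Therefore the part $V^{\rm off}$ outside the support of $A^\sharp$ satisfies $\|V^{\rm off}\|_F^2\ge c_3\|V\|_F^2$, with $c_3>0$ absolute.

**Curvature.** Let $p\ge4$. Off the support, $\delta_{kl}=0$. On the support of each block, $\delta_{kl}$ is constant and at least $\theta^4(1-\theta)/4$. So $\nabla f(A^\sharp)=\Lambda A^\sharp$ with $\Lambda$ positive and diagonal.

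In the identity block, $\mathcal C_k=0$. In the other block, the integrand of $\mathcal C_k$ vanishes when all four relevant $b_l$ equal one, and otherwise $S\le3/4$. By (5),
$$Q_{A^\sharp}(V)\le\Big(-\tfrac14c_3\theta^4(1-\theta)+(p-2)(3/4)^{q-2}\Big)\|V\|_F^2 .$$
This is negative definite for large $p$.

The derivative of the population iteration at $A^\sharp$ is $\mathcal H^{-1}\mathcal K$, and $0\prec\mathcal K\preceq\mathcal H-cI$. It is therefore a strict contraction in the norm defined by $\mathcal H$. The quadratic remainder is bounded uniformly in $n$. Sampling and perturbation add $\mathcal O(n^{-3/2})$ per step, so the iterates stay within $\mathcal O(n^{-3/2})$ of $A^\sharp$. ∎

## D Proof of Theorem 3.1

Put $\ell=\sqrt{\log n/n}$, so that $T_*\ell^2=1/(2\beta)$. Fix $M=2+2/\sqrt{1-s}$. Let $\psi(x)$ be the cube of $x$ after clipping to $[-M\ell,M\ell]$, applied entrywise to matrices. Let $U(B)$ be the Frobenius projection of $\psi(B)$ onto $\{\|U\|\le\ell^2\}$. Define a reference iteration
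$$B_0=A_0,\qquad B_{t+1}=\Phi(B_t):=\mathrm{Polar}\big(B_t+\tfrac\beta2U(B_t)\big).$$
By Lemma E.1, $\Phi$ is $(1+C\ell^2)$-Lipschitz in Frobenius norm. So $B_t$ is a $C$-Lipschitz function of $A_0$ for $t\le T_*$.

Condition on $\det A_0$, so that Lemma E.2 applies. The map $\Phi$ commutes with signed permutations of rows and columns, and those of determinant one preserve the conditional law. Hence odd functions of distinct entries of $B_t$ are centered and uncorrelated.

Fix a small $\varepsilon>0$ and write $B=B_t$. In Steps 1 and 2, the conclusions hold with probability $1-n^{-\omega(1)}$. Constants $C$ do not depend on $\varepsilon$, while $\gamma>0$ may.

**Step 1: entries.** Concentration gives $\mathbb P(|B_{ij}|>u)\le2e^{-cnu^2}$. Apply concentration also to $\|\psi(B)\|_F$ and $\|(|B|-\varepsilon\ell/4)_+\|_F$, bounding their means by this tail estimate. We obtain
$$\|B\|_\infty\le\frac{\log n}{\sqrt n},\qquad\|\psi(B)\|_F\le\frac C{\sqrt n},\qquad\#\{|B_{ij}|>\varepsilon\ell/2\}\le n^{2-2\gamma}. \tag{10}$$

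**Step 2: operator norm.** With $\varepsilon'=\sqrt{\varepsilon\log(1/\varepsilon)}$, we claim
$$\|\psi(B)\|\le C\varepsilon'\ell^2. \tag{11}$$
Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the cube after clipping at $\varepsilon\ell$. For unit $x,y$, the variable $x^*\psi_1(B)y$ is centered and $C\varepsilon^2\ell^2$-Lipschitz. A net argument gives $\|\psi_1(B)\|\le C\varepsilon^2\ell^2$.

For $\psi_2$, split each unit vector into a sparse part, with at most $\varepsilon n$ nonzero coordinates, and a flat part, with coordinates at most $(\varepsilon n)^{-1/2}$.

*Sparse parts.* For fixed unit $x$,
$$\mathbb E\|x^*\psi_2(B)\|^2=n\,\mathbb E\psi_2(B_{11})^2=o(\ell^4).$$
The norm $\|x^*\psi_2(B)\|$ is $C\ell^2$-Lipschitz. A net of sparse vectors, of size $e^{C\varepsilon'^2n}$, bounds it by $C\varepsilon'\ell^2$ for all sparse $x$. The same holds on the right.

*Flat parts.* Fix flat $x,y$. The set of starts for which (10) holds and $|x^*\psi_2(B)y|\le\varepsilon\ell^2$ has probability at least $1/2$. Given any constant $C'$, the start $A_0$ lies within bounded Frobenius distance of this set, except with probability $e^{-C'n}$.

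Let $B'$ be the iterate of a nearby point of the set. Then $\psi_2(B)-\psi_2(B')$ has Frobenius norm at most $C\ell^2$ and at most $n^{2-2\gamma}+C(\varepsilon\ell)^{-2}$ nonzero entries. Its entrywise $\ell_1$ norm is thus $o(n\ell^2)$. It follows that $|x^*\psi_2(B)y|\le2\varepsilon\ell^2$.

A union bound over a $1/10$-net of flat pairs gives
$$\|\psi_2(B)\|\le C\varepsilon'\ell^2+\tfrac15\|\psi_2(B)\| ,$$
which proves (11). For small $\varepsilon$, we therefore have $U=\psi$ near $B$.

**Step 3: the constraint term.** Let $H_{ij}=(BU(B)^*B)_{ij}$. It is centered and $C\ell^2$-Lipschitz in $A_0$. On the event (10)–(11), its gradient has norm at most
$$C\|\psi(B)\|+C\Big(\sum_{k,l}\psi'(B_{kl})^2B_{il}^2B_{kj}^2\Big)^{1/2}\le C\ell^2\big(\varepsilon'+\varepsilon^2+n^{-\gamma}\log^2n\big).$$
Here we separated the entries with $|B_{kl}|\le\varepsilon\ell$ from the rest.

The moment bound of Lemma E.2 at order $\log n$, with Markov's inequality, gives $|H_{ij}|\le C\varepsilon'\ell^3$ except with probability $n^{-10}$. Take a union bound over $i,j,t$, and let $\varepsilon\to0$ slowly. By Lemma E.1, with probability tending to one,
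$$(B_{t+1})_{ij}=(B_t)_{ij}+\tfrac\beta4\,\psi\big((B_t)_{ij}\big)+o(\ell^3)$$
uniformly in $i,j$ and $t\le T_*$.

We have $\|A_0\|_\infty=(2+o(1))\ell$ by Lemma E.3. Comparison with $\dot x=\beta x^3/4$ and Gronwall's inequality give, for $t\le sT_*$,
$$(B_t)_{ij}=\frac{(A_0)_{ij}}{\sqrt{1-\beta t(A_0)_{ij}^2/2}}+o(\ell). \tag{12}$$
This is the claimed law for $B_t$.

**Step 4: comparison with GPM.** Suppose $\|A_t-B_t\|_F\le\ell$. Then $\|A_t\|_\infty\le M\ell$, $\|\psi(A_t)\|\le\ell^2$ and $\|\psi(A_t)\|_F\le Cn^{-1/2}$.

In each row, $S$ and $S_j$ have mean $\theta+\eta^2+\mathcal O(\ell^2)$ and variance $\mathcal O(\ell^2)$. By Hoeffding's inequality, they fall below $(\theta+\eta^2)/2$ with probability at most $e^{-c/\ell^2}$. Taylor expansion gives
$$\frac{g}{(\theta+\eta^2)^q}=1+\mathcal O(\ell^2),\qquad\frac{\delta_j}{(\theta+\eta^2)^q}=\frac\beta2P_j\big(1+\mathcal O(\ell^2)\big)+\mathcal O(e^{-c/\ell^2}).$$
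Together with Lemma A.1, this yields
$$(\theta+\eta^2)^{-q}Z_t=(I+J)A_t+\tfrac\beta2U(A_t)+E .$$
Here $J$ is diagonal with $\|J\|\le C\ell^2$, and $\|E\|_F\le C\ell^2n^{-1/2}=o(\ell^3)$.

Since $\mathrm{Polar}((I+J)A_t)=A_t$, Lemma E.1 shows that deleting $J$ changes the polar factor by at most $C\|J\|\,\|U(A_t)\|_F=o(\ell^3)$. Therefore
$$\|A_{t+1}-B_{t+1}\|_F\le(1+C\ell^2)\|A_t-B_t\|_F+o(\ell^3).$$
By induction, $\|A_t-B_t\|_F=o(\ell)$ for all $t\le sT_*$. With (12), this proves the theorem. ∎

## E Technical Lemmas

**Lemma E.1** (Polar factor). *For invertible square matrices, with $s_{\min}$ the least singular value,*
$$\|\mathrm{Polar}(Z)-\mathrm{Polar}(Z')\|_F\le\frac{2\|Z-Z'\|_F}{s_{\min}(Z)+s_{\min}(Z')}.$$
*For $A\in\mathbb O(n)$ and $\|E\|\le1/10$,*
$$\mathrm{Polar}(A+E)=A+\tfrac12(E-AE^*A)+E',$$
*where $\|E'\|\le C\|E\|^2$ and $\|E'\|_F\le C\|E\|\|E\|_F$. In this region, the second derivative in directions $E_1,E_2$ has Frobenius norm at most $C\|E_1\|\|E_2\|_F$.*

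*Proof.* The first bound is from [12]. The others follow from the convergent power series of $Z(Z^*Z)^{-1/2}$. ∎

**Lemma E.2** (Haar concentration [1, 14]). *Let $A$ be uniform on one component of $\mathbb O(n)$, and let $h$ be Lipschitz in Frobenius norm. Then*
$$\mathbb P\big(|h-\mathbb Eh|>u\big)\le2e^{-cnu^2/\mathrm{Lip}(h)^2},$$
*and for $k\ge2$,*
$$\|h-\mathbb Eh\|_{L^k}\le C\sqrt{k/n}\;\big\|\,\|\nabla h\|_F\big\|_{L^k}.$$

**Lemma E.3** (Largest entry [8]). *If $A$ is Haar distributed on $\mathbb O(n)$, then $\sqrt{n/\log n}\,\|A\|_\infty\to2$ in probability.*
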